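# Optimal Sub-Centroid Mass Estimation for Block-Sparse Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

A sub-centroid index partitions each key block into $K$ groups and estimates the block's attention mass from the group means and counts. The guarantees of SubCenSA for this index rest on the log-mass residual bound $\rho^2/2$, where $\rho$ is the query norm times a covering radius. In high dimension that bound need not tend to zero as $K$ grows. We determine the optimal replacement. Every block, of any size and dimension, has one partition whose residual is at most $(1+o(1))\rho^2/(4\log K)$ for all queries simultaneously, and the constant $1/4$ is best possible. For $\rho\ge 2\log K$ the minimax residual is $\rho-\log K+O(\log\rho)$. The partition is obtained by repeatedly extracting the mode of a Gaussian kernel density, and a one-pass randomized construction loses only a constant factor. For grouped-query attention (GQA), we obtain a shared selector that retains a fraction $K^{1-o(1)}e^{-\rho}$ of the optimal group mass when $\rho\ge2\log K$ and the group size is fixed. The exponent of $K$ is optimal among arbitrary indices of the same bit length.

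## 1 Introduction

Long-context decoders save memory traffic by reading a few blocks of the key-value (KV) cache for each query. The blocks are chosen from small summaries, so the quality of the choice depends on how well a summary predicts attention mass (Tian et al., 2026; Hwang, 2026).

SubCenSA (Anonymous, 2026) summarizes a block by the means and counts of a partition. For every query, the resulting estimate lies between the mean-pooled estimate and the true mass. Their Theorem 1 bounds the log-mass residual by $\frac12\|a\|^2D^2$, where $a$ is the scaled query and $D$ is the largest distance from a key to its centroid. Their ranking and output guarantees are then expressed through the residual.

This bound does not show what additional centroids achieve in high dimension. If the keys are orthonormal, any group with two keys forces $D^2\ge 1/2$. The bound therefore remains at least $\|a\|^2/4$ until every key is stored.

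We show that small radius is unnecessary. It suffices that each group be sub-Gaussian in every direction, and every block can be divided fractionally into such groups. Rounding this division gives an ordinary partition, so the estimator and its hierarchy are unchanged.

Our contributions are: (1) **A sharp dimension-free residual bound.** The coefficient $1/2$ improves to $(1+o(1))/(4\log K)$, with a matching lower bound and the correct order at every query norm. (2) **Optimal shared selection.** We strengthen the guarantee for the SubCenSA selector, halve its exponent with a second selector, and prove a lower bound for arbitrary indices. (3) **A one-pass construction** that attains the optimal order in $O(bKd)$ time for $b$ keys in $\mathbb R^d$.

## 2 Background and Related Work

**Block mass and sub-centroids.** A block $B$ consists of keys $k_1,\dots,k_b\in\mathbb R^d$, with mean $\mu_B$ and radius $R_B=\max_i\|k_i-\mu_B\|$. Norms are Euclidean and logarithms are natural. For a partition $\mathcal P$ with counts $n_j$ and means $c_j$, put

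$$M(a)=\sum_i e^{a\cdot k_i},\qquad \widehat M_{\mathcal P}(a)=\sum_j n_je^{a\cdot c_j},\qquad e_{\mathcal P}(a)=\log\frac{M(a)}{\widehat M_{\mathcal P}(a)}.$$

Let $D(\mathcal P)$ be the largest distance from a key to the mean of its part. Theorem 1 of Anonymous (2026) gives

$$be^{a\cdot\mu_B}\le\widehat M_{\mathcal P}(a)\le M(a),\qquad e_{\mathcal P}(a)\le\tfrac12\|a\|^2D(\mathcal P)^2. \tag{1}$$

Call a block *normalized* if $\mu_B=0$ and $R_B\le1$. The residual is unchanged by translating the keys, or by scaling keys and query inversely. It therefore suffices to treat normalized blocks.

**Shared selection under GQA.** The query heads $h\in G$ read a mandatory set $\mathcal A$ and a common set of $m$ optional blocks. For a union $X$ of these atoms, let $p_h(X)$ be its share of the attention mass of head $h$. Put $J_G(X)=\sum_h\beta_hp_h(X)$, where $\beta$ is a probability vector. Let $S^\star$ maximize $J_G$ among sets of $m$ optional blocks, and write $J^\star=J_G(S^\star)$. If all values have norm at most $V$, then reading $\mathcal A\cup S$ gives output error

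$$\sum_h\beta_h\|o_h-o_{h,\mathcal A\cup S}\|\le2V\,[1-J_G(\mathcal A\cup S)] \tag{2}$$

(Anonymous, 2026, Eq. 6; see also Tzachristas et al., 2025).

Define $\widehat p_h$ and $\widehat J_G$ in the same way, using estimated masses on optional blocks and the exact mass on $\mathcal A$. The *self-normalized selector* takes the top $m$ optional blocks $\widehat S$ under $\widehat J_G$. Let $\Omega$ be the largest residual over heads and optional blocks. Theorem 3 of Anonymous (2026) gives $J_G(\widehat S)\ge e^{-2\Omega}J^\star$. It also gives $\widehat S=S^\star$ when the margin in $\log J_G$ at rank $m$ exceeds $2\Omega$.

**Relation to prior work.** LOCKS (Hwang, 2026) controls score error by the first singular value discarded by its summary. On orthonormal keys this value equals one until the summary is exact. COBS (Tian et al., 2026) uses a second-order expansion of the log-mass.

The closest mathematical results concern the covariance lost by replacing points with group means. Boedihardjo et al. (2021) posed that problem, and Jain et al. (2022) obtained the optimal Frobenius rate $1/\sqrt{\log K}$. Their bound for the $p$-th moment tensor is $O(4^p/\sqrt{\log K})$. Summing over $p$ gives a residual bound $\log(1+O(e^{4\rho}/\sqrt{\log K}))$ at query norm $\rho$. This improves on the trivial bound $\rho$ only for $\rho=O(\log\log K)$, whereas our bound has the optimal order for every $\rho$.

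Attention coresets achieve error $\varepsilon$ with roughly $e^\rho\sqrt d/\varepsilon$ keys (Liberty et al., 2026; Cohen, 2026). They are more accurate than partitions when $K$ is much larger than $e^\rho$. Evaluating a coreset at a shortened query is another route to error near $\rho-\log K$. However, coresets are not partition estimators, and their exponential sums need not satisfy the hierarchy in (1).

Our proofs borrow several ideas. Decomposition by Gaussian tilts is used by Eldan (2018) and El Alaoui and Montanari (2021), who control entropy and average covariance. Repeated extraction of a concentrated piece appears in Austin (2018). That a kernel mode is a weighted mean is the mean-shift identity (Fukunaga and Hostetler, 1975). Randomized rounding with exceptional singletons is used by Jain et al. (2022).

## 3 Method: Gaussian-Mode Sub-Centroids

### 3.1 Dimension-Free Mass Estimation

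For $\ell>0$ define the nondecreasing function

$$H_\ell(\rho)=\begin{cases}\rho^2/(4\ell),&0\le\rho\le2\ell,\\ \rho-\ell,&\rho\ge2\ell.\end{cases}$$

**Theorem 1 (Optimal residual control).** *There is an absolute constant $C\ge1$ with the following property. For every $\ell\ge1$, every block has a partition $\mathcal P$ into at most $C\ell^7e^\ell$ parts such that*

$$0\le e_{\mathcal P}(a)\le H_\ell(\|a\|R_B)\le\frac{\|a\|^2R_B^2}{4\ell}\qquad\text{for all }a\in\mathbb R^d. \tag{3}$$

*More generally, every partition $\mathcal P_0$ with $K_0$ parts has a refinement with at most $CK_0\ell^7e^\ell$ parts that satisfies (3) with $D(\mathcal P_0)$ in place of $R_B$.*

For a large budget $K$, we may take

$$\ell_K=\log K-7\log\log K-\log C. \tag{4}$$

Thus splitting each SubCenSA group into at most $K$ parts divides the bound in (1) by $(2-o(1))\log K$.

The construction weights the keys by $e^{-s\|k_i-y\|^2}$, with $y$ chosen to maximize the total weight. Multiplying these weights by $e^{a\cdot(k_i-y)}$ shifts $y$ and contributes a factor $e^{\|a\|^2/(4s)}$. No shift can increase the total weight, so the weighted group is sub-Gaussian. It also carries at least an $e^{-s}$ fraction of the block. Appendix A repeats this extraction and rounds the result.

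### 3.2 Retention Guarantees for Shared GQA Selection

For $m\ge|G|$, the *nomination selector* lets each head choose the $\lfloor m/|G|\rfloor$ optional blocks with the largest estimated masses. Their union is padded arbitrarily to a set $S^{\rm nom}$ of size $m$.

**Theorem 2 (Shared selection).** *Suppose that $e^{-\Omega}M_h(B)\le\widehat M_h(B)\le M_h(B)$ for all heads and optional blocks. Put $\varphi(x)=x/(x+e^{2\Omega}(1-x))$.*

(i) *The self-normalized selector satisfies $J_G(\widehat S)\ge\varphi(J^\star)$. Its weighted output error is at most*

$$2V\min\Big\{1-J_G(\mathcal A)-\varphi(J^\star),\ \ e^{2\Omega}\big(1-J_G(\mathcal A)-J^\star\big)\Big\}.$$

(ii) *If $m\ge|G|$, then $J_G(S^{\rm nom})\ge e^{-\Omega}J^\star/(2|G|)$.*

(iii) *With the index of Theorem 1, one may take $\Omega=H_\ell(\rho)$ for any $\rho\ge\max_{h,B}\|a_h\|R_B$. In particular, for large $K$, $m\ge|G|$ and $\rho\ge2\log K$,*

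$$J_G(S^{\rm nom})\ge\frac{K\,e^{-\rho}}{2C|G|\log^7K}\,J^\star. \tag{5}$$

Part (i) strictly improves the earlier retention bound whenever $\Omega>0$. Its output bound also tends to zero with the mass missed by the optimal read set. Part (ii) halves the exponent at the cost of a factor $2|G|$. Under (iii), a margin above $\rho^2/(2\ell_K)$ suffices for $\widehat S=S^\star$. Appendix B contains the proof.

### 3.3 One-Pass Index Construction

Theorem 1 uses global maximizers of a kernel density. The next construction needs no optimization.

Lift each key of norm at most one to the unit vector $\tilde k_i=(k_i,\sqrt{1-\|k_i\|^2})$. Draw independent standard Gaussian vectors $g_1,\dots,g_n\in\mathbb R^{d+1}$, and assign key $i$ to the index $j$ that maximizes $g_j\cdot\tilde k_i$. This is the rounding rule of Frieze and Jerrum (1997), and we call the result a *Gaussian partition*. Let $\gamma_n\sim\sqrt{2\log n}$ be the expected maximum of $n$ independent standard normal variables.

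**Theorem 3 (One-pass index).**

(i) *For $n\ge2$, any keys in the unit ball and any $a$, the Gaussian partition satisfies $\mathbb E\,\widehat M_{\mathcal P}(a)\ge e^{-\|a\|^2/\gamma_n^2}M(a)$.*

(ii) *Let $\ell\ge1$, $s=\ell+1$ and $0<\eta<1$. Let $n$ be least with $\gamma_n^2\ge4s$, and put $T=\lceil6e^{4s}\log(e/\eta)\rceil$. Divide a normalized block into $T$ chunks of nearly equal size, and apply independent Gaussian partitions to the chunks. If $b\le T$, use singletons. With probability at least $1-\eta$,*

$$e_{\mathcal P}(a)\le H_\ell(\|a\|)\qquad\text{for all }a.$$

The construction in (ii) takes $O(bnd)$ operations and produces at most $K=nT=e^{(6+o(1))\ell}\log(e/\eta)$ parts. For fixed $\eta$, it attains $\ell=(\frac16-o(1))\log K$. Appendix C contains the proof.

## 4 Optimality

### 4.1 Sub-Centroid Indices

Define the minimax residual

$$\mathcal E_K(\rho)=\sup_B\ \min_{|\mathcal P|\le K}\ \max_{\|a\|\le\rho}e_{\mathcal P}(a),$$

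where $B$ ranges over normalized blocks of all sizes and dimensions. Here the partition may depend on $\rho$, whereas the partition in Theorem 1 does not.

**Theorem 4 (Residual lower bounds).** *Let $K\ge2$.*

(i) *For $\rho>1$, $\ \mathcal E_K(\rho)\ge\rho-\log K-\log\lceil\rho\rceil-1$.*

(ii) *For $0<\rho\le2\log K$, $\ \mathcal E_K(\rho)\ge\rho^2/(20\log K)$.*

**Corollary 5 (Minimax law).** *Uniformly over $K\ge2$ and $\rho>0$,*

$$\mathcal E_K(\rho)=\Theta\big(\min\{\rho,\ \rho^2/\log K\}\big).$$

*For $\rho\ge2\log K$, $\ \mathcal E_K(\rho)=\rho-\log K+O(\log\rho)$.*

*Let $\kappa_K$ be the least constant such that every block has a partition into at most $K$ parts with $e_{\mathcal P}(a)\le\kappa_K\|a\|^2R_B^2$ for all $a$. Then, as $K\to\infty$,*

$$\kappa_K=\frac1{4\log K+O(\log\log K)}.$$

### 4.2 Arbitrary Indices

A *$\sigma$-bit scheme* encodes $N$ optional blocks jointly in $N\sigma$ bits. It then selects $m$ blocks using only the code and the queries. The two stages may share randomness and use unlimited computation.

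**Theorem 6 (Equal-storage lower bound).** *Let $\sigma,m\ge1$ be integers and let $\rho\ge1$. Put $N=64m$, $b=2(\sigma+1)$ and $d=\lceil4\rho^2\log(N(\sigma+1))\rceil$. For every $\sigma$-bit scheme there are $N$ normalized blocks of $b$ keys in $\mathbb R^d$, and a query of norm $\rho$ common to all heads, such that with probability at least $1/3$ the selected set $S$ satisfies*

$$J_G(S)\le2e\,m(\sigma+1)\,e^{-\rho}J^\star.$$

Sub-centroids match this bound. Keep these parameters and let $\sigma\to\infty$, with $\rho\ge2\log\sigma$, $m\ge|G|$ and $\rho,m=\sigma^{o(1)}$. Rounding centroid coordinates to multiples of $1/(\rho\sqrt d)$ changes each logit by at most $1/2$. After multiplying all estimates by $e^{-1/2}$, Theorem 2 applies with $\Omega$ increased by one. Each centroid and its count occupy $O(d\log(\rho d)+\log b)=\sigma^{o(1)}$ bits, so $\sigma$ bits hold $K=\sigma^{1-o(1)}$ of them.

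By (5) and Theorem 6, the best guaranteed fraction of $J^\star$ in this regime is $\sigma^{1+o(1)}e^{-\rho}$. No spectral, cumulant or learned summary of the same size has a better exponent. Appendix D proves the results of this section.

## 5 Conclusions

The worst-case residual of $K$ count-weighted sub-centroids has order $\min\{\rho,\rho^2/\log K\}$, and the optimal quadratic coefficient is asymptotic to $1/(4\log K)$. A single query-independent partition attains both bounds. For large queries, it supports block selection with the optimal storage exponent.

**Limitations and future work.** Theorem 1 is asymptotic in $K$ and gives no improvement at the SubCenSA defaults $b=64$ and $K=2$. Theorem 2(i)–(ii) do apply there. We do not give a polynomial-time construction with the constant $1/4$. For a prescribed $\rho<2\log K$, our bounds determine $\mathcal E_K(\rho)$ in general only within a factor $5+o(1)$. All results concern a fixed attention state, and we report no experiments.

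## A Gaussian-Mode Index Construction

### A.1 Notation and Two Lemmas

The block is normalized throughout this appendix. A *column* is a vector $w\in[0,1]^b$. It has weight $n=\sum_iw_i$, centroid $c=n^{-1}\sum_iw_ik_i$ and estimate $ne^{a\cdot c}$. Zero columns are ignored.

A *fractional partition* is a family of columns that sum to the all-ones vector. Its estimate $\widehat M$ is the sum of the column estimates. By Jensen's inequality, splitting a column into a sum of columns cannot decrease $\widehat M$.

Put $f(t)=e^t-1-t\ge0$. Since $\sum_jn_j=b$ and $\sum_jn_jc_j=0$, every fractional partition satisfies

$$M(a)=b+\sum_if(a\cdot k_i),\qquad\widehat M(a)=b+\sum_jn_jf(a\cdot c_j). \tag{6}$$

In particular, both quantities are at least $b$.

**Lemma 7 (Mode extraction).** *Let $r$ be a nonzero column and let $s>0$. There is a column $w\le r$, with weight $n\ge e^{-s}\sum_ir_i$ and centroid $c$, such that*

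$$\sum_iw_ie^{a\cdot k_i}\le e^{\|a\|^2/(4s)}\,ne^{a\cdot c}\qquad\text{for all }a. \tag{7}$$

*Proof.* The function $F(y)=\sum_ir_ie^{-s\|k_i-y\|^2}$ is smooth and positive, and it vanishes at infinity. Let $c$ be a global maximizer, and put $w_i=r_ie^{-s\|k_i-c\|^2}$. Then $n=F(c)\ge F(0)\ge e^{-s}\sum_ir_i$. The equation $\nabla F(c)=0$ says that $c$ is the centroid of $w$. Completing the square gives

$$\sum_iw_ie^{a\cdot(k_i-c)}=e^{\|a\|^2/(4s)}F\Big(c+\frac a{2s}\Big)\le e^{\|a\|^2/(4s)}F(c).\qquad\square$$

**Lemma 8 (Extension to large queries).** *If $e_{\mathcal P}(a)\le\|a\|^2/(4\ell)$ for $\|a\|\le2\ell$, then $e_{\mathcal P}(a)\le H_\ell(\|a\|)$ for all $a$.*

*Proof.* Let $u$ be a unit vector and let $\rho\ge2\ell$. Since $u\cdot k_i\le1$, we have $M(\rho u)\le e^{\rho-2\ell}M(2\ell u)$. The function $t\mapsto\widehat M_{\mathcal P}(tu)$ is convex with derivative zero at $0$, so it is nondecreasing for $t\ge0$. Hence $e_{\mathcal P}(\rho u)\le\rho-2\ell+e_{\mathcal P}(2\ell u)\le\rho-\ell$. □

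We also use the vector Bernstein inequality, a consequence of Pinelis (1994, Theorem 3.4). Let $X_i$ be independent centered Euclidean vectors with $\|X_i\|\le\beta$ and $\sum_i\mathbb E\|X_i\|^2\le\tau$. Then

$$\Pr\Big(\Big\|\sum_iX_i\Big\|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2\tau+2\beta t/3}\Big). \tag{8}$$

### A.2 Proof of Theorem 1

Set

$$s=\ell+1,\qquad\delta=\frac1{24s^2},\qquad T=\big\lceil e^s(2s+\log(1/\delta))\big\rceil,\qquad n_*=\frac{44\log(4T)}{\delta^2}.$$

**Extraction.** Start with $r=(1,\dots,1)$. While fewer than $T$ columns have been extracted and $\sum_ir_i\ge e^sn_*$, apply Lemma 7 and subtract the resulting column from $r$.

Write $(w_{ij})_i$ for the $j$-th extracted column, with weight $n_j$ and centroid $c_j$. Sums over $j$ below range over these columns. Each has $n_j\ge n_*$ and satisfies (7). From now on $r$ denotes the final remainder, so $r_i+\sum_jw_{ij}=1$.

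If $\sum_ir_i<e^sn_*$, put $U=\{i:r_i\ge\delta\}$. Otherwise put $U=\varnothing$. In both cases $|U|\le e^sn_*/\delta$, and

$$\sum_{i\notin U}r_ie^{a\cdot k_i}\le\delta M(a)\qquad\text{for }\|a\|\le2s. \tag{9}$$

In the first case (9) holds term by term. In the second case all $T$ extractions took place, so $\sum_ir_i\le(1-e^{-s})^Tb\le\delta e^{-2s}b$. Then (9) follows from $e^{a\cdot k_i}\le e^{2s}$ and $M\ge b$.

**Rounding.** Independently give each $i\notin U$ the label $j$ with probability $w_{ij}$, and the label $0$ with probability $r_i$. Let $\mathcal P$ consist of the nonempty label classes and the singletons of $U$. Since $T=O(se^s)$ and $n_*=O(s^5)$, the number of parts is at most

$$T+1+e^sn_*/\delta=O(\ell^7e^\ell).$$

For $i\in U$ put $w'_{ij}=w_{ij}$. For $i\notin U$ let $w'_{ij}$ be the indicator that $i$ has label $j$. Let $n'_j$ and $c'_j$ be the weight and centroid of the column $(w'_{ij})_i$.

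For fixed $j$, apply (8) to the vectors $X_i=(w'_{ij}-w_{ij})(1,k_i-c_j)\in\mathbb R^{d+1}$, with $\beta=3$, $\tau=5n_j$ and $t=\delta n_j/2$. The failure probability is at most $2e^{-\delta^2n_j/44}\le1/(2T)$. Moreover,

$$\sum_iX_i=\big(n'_j-n_j,\ n'_j(c'_j-c_j)\big).$$

By a union bound, we may fix labels for which this vector has norm at most $\delta n_j/2$ for every $j$. Then $n'_j\ge n_j/2$, and therefore

$$|n'_j-n_j|\le\delta n_j,\qquad\|c'_j-c_j\|\le\delta. \tag{10}$$

Consider the fractional partition formed by the columns $(w'_{ij})_i$, the indicator of label class $0$, and, for each $i\in U$, the column whose only nonzero entry is $r_i$. Call its estimate $\widehat M'$. Splitting off every individual entry on $U$ turns this estimate into $\widehat M_{\mathcal P}$. Thus $\widehat M_{\mathcal P}\ge\widehat M'$.

Fix a query $a$, and put $v=\|a\|^2/(4s)$.

**Queries with $1\le\|a\|\le2s$.** Let

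$$Q=\sum_jn_je^{a\cdot c_j}+\sum_{i\in U}r_ie^{a\cdot k_i}.$$

By (7) and (9), $(1-\delta)M\le e^vQ$. By (10), $\widehat M'\ge(1-\delta)e^{-\delta\|a\|}Q$. Hence

$$e_{\mathcal P}(a)\le v+\delta\|a\|-2\log(1-\delta)\le v+5\delta\|a\|^2.$$

**Queries with $\|a\|\le1$.** Apply (6) to $\widehat M'$ and discard the nonnegative term of class $0$. This gives

$$\begin{aligned}M-\widehat M_{\mathcal P}\le{}&\sum_j\Big[\sum_iw_{ij}f(a\cdot k_i)-n_jf(a\cdot c_j)\Big]\\&+\sum_j\big[n_jf(a\cdot c_j)-n'_jf(a\cdot c'_j)\big]+\sum_{i\notin U}r_if(a\cdot k_i).\end{aligned}$$

In the first sum the affine parts of $f$ cancel, so (7) bounds it by $(1-e^{-v})M$.

On $[-1,1]$ we have $f(t)\le t^2$ and $|f'(t)|\le2|t|$. All centroids lie in the unit ball, so (10) bounds the $j$-th term of the second sum by $3\delta n_j\|a\|^2$.

By (9) at $a=0$, the third sum is at most $\delta b\|a\|^2$.

Using $b\le M$, $v\le1/8$ and $\delta\le1/96$, we obtain

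$$\frac{\widehat M_{\mathcal P}}M\ge e^{-v}-4\delta\|a\|^2\ge e^{-v}\big(1-5\delta\|a\|^2\big)\ge e^{-v-6\delta\|a\|^2}.$$

**Conclusion.** For all $\|a\|\le2s$, the two cases give

$$e_{\mathcal P}(a)\le\Big(\frac1{4s}+\frac1{4s^2}\Big)\|a\|^2\le\frac{\|a\|^2}{4\ell}. \tag{11}$$

Lemma 8 and rescaling prove (3). The case $R_B=0$ is trivial.

For the refinement statement, apply (3) to each part of $\mathcal P_0$, whose radius is at most $D(\mathcal P_0)$. Summing the resulting mass inequalities completes the proof. □

## B Selection Analysis

*Proof of Theorem 2.* (i) The function $\psi(x)=x/(x+e^\Omega(1-x))$ is increasing and convex on $[0,1]$, and $\psi\circ\psi=\varphi$.

Let $X$ be a union of atoms. The masses of $X$ and of its complement are each underestimated by a factor of at most $e^\Omega$. The true and estimated odds of $X$ therefore differ by a factor of at most $e^\Omega$. Equivalently,

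$$p_h(X)\ge\psi(\widehat p_h(X)),\qquad\widehat p_h(X)\ge\psi(p_h(X)).$$

These inequalities are trivial if $X$ or its complement is empty. By Jensen's inequality, they also hold with $J_G,\widehat J_G$ in place of $p_h,\widehat p_h$. Hence

$$J_G(\widehat S)\ge\psi(\widehat J_G(\widehat S))\ge\psi(\widehat J_G(S^\star))\ge\varphi(J^\star).$$

Adding $\mathcal A$ to both sets in this chain gives $J_G(\mathcal A\cup\widehat S)\ge\varphi(J_G(\mathcal A)+J^\star)$. The output bound follows from (2) and $1-\varphi(x)\le e^{2\Omega}(1-x)$.

(ii) Put $t=\lfloor m/|G|\rfloor\ge m/(2|G|)$, and let $S_h$ be the nominees of head $h$. Their average estimated mass is at least that of any $m$ optional blocks. Thus

$$M_h(S^{\rm nom})\ge\widehat M_h(S_h)\ge\frac tm\widehat M_h(S^\star)\ge\frac{e^{-\Omega}}{2|G|}M_h(S^\star).$$

Divide by the true normalizer of head $h$ and average with weights $\beta_h$.

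(iii) Substitute (3) and (4), noting that $\rho\ge2\log K$ implies $\rho\ge2\ell_K$. □

## C Analysis of the One-Pass Index

*Proof of Theorem 3(i).* Put $\tilde a=(a,0)$ and $v=\|a\|^2/\gamma_n^2$. Let $j(i)$ be the label of key $i$, and set

$$X_i=\tilde a\cdot g_{j(i)}/\gamma_n-a\cdot k_i.$$

Apply the tangent inequality $e^x\ge e^z(1+x-z)$ with $x=a\cdot c_j$ and $z=\tilde a\cdot g_j/\gamma_n-v$. Multiplying by $n_j$ and summing over parts gives

$$\widehat M_{\mathcal P}(a)\ge e^{-v}\sum_ie^{a\cdot k_i}\,e^{X_i}(1+v-X_i). \tag{12}$$

The label $j(i)$ depends only on the components of the $g_j$ along $\tilde k_i$. Hence $X_i$ is distributed as $\lambda(W-\gamma_n)+\nu\xi$, where $\lambda=a\cdot k_i/\gamma_n$ and $\lambda^2+\nu^2=v$. Here $W$ is the maximum of $n$ independent standard normal variables, and $\xi$ is an independent standard normal variable.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. The density of $W$ is $n\phi\Phi^{n-1}$. Write $\mathbb E_\lambda$ for expectation after tilting by $e^{\lambda W}$. Integration by parts gives

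$$\mathbb E_\lambda W=\lambda+\mathbb E_\lambda q(W),\qquad q=(n-1)\phi/\Phi.$$

Since $\Phi$ is log-concave, $q$ is decreasing. Chebyshev's association inequality then gives $\lambda(\mathbb E_\lambda q-\mathbb E_0q)\le0$. As $\gamma_n=\mathbb E_0q$, it follows that

$$\frac{\mathbb E[X_ie^{X_i}]}{\mathbb Ee^{X_i}}=\lambda(\mathbb E_\lambda W-\gamma_n)+\nu^2\le\lambda^2+\nu^2=v.$$

Therefore $\mathbb E[e^{X_i}(1+v-X_i)]\ge\mathbb Ee^{X_i}\ge1$, where the last step uses $\mathbb EX_i=0$. Taking expectations in (12) proves the claim. □

*Proof of Theorem 3(ii).* We use concentration of tensor features, as in the sampling bound of Cohen (2026, Theorem 3.7). Assume $b>T$. The chunk sizes satisfy $b_t\le2b/T$, so $\sum_t(b_t/b)^2\le2/T$. For chunk $t$, with counts $n_{t,j}$ and centroids $c_{t,j}$, define

$$A_{t,p}=\frac1b\sum_jn_{t,j}c_{t,j}^{\otimes p},\qquad\epsilon_p=\Big\|\sum_t(A_{t,p}-\mathbb EA_{t,p})\Big\|_F.$$

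These tensors are independent across $t$, and $\|A_{t,p}\|_F\le b_t/b$. Hence $\mathbb E\epsilon_p\le\sqrt{2/T}$. Also $\epsilon_0=\epsilon_1=0$, because every partition preserves the count and the sum of the keys.

Put $Y=\sum_{p\ge2}(2s)^{p-2}\epsilon_p/p!$ and $\Gamma=e^{2s}/(4s^2)$. Expanding the exponential gives

$$|\widehat M_{\mathcal P}(a)-\mathbb E\widehat M_{\mathcal P}(a)|\le b\|a\|^2Y\qquad\text{for all }\|a\|\le2s.$$

We have $\mathbb EY\le\Gamma\sqrt{2/T}$, and changing the partition of chunk $t$ changes $Y$ by at most $\Delta_t=2\Gamma b_t/b$. The bounded-differences inequality (McDiarmid, 1989) states that $\Pr(Y\ge\mathbb EY+x)\le\exp(-2x^2/\sum_t\Delta_t^2)$. Thus, with probability at least $1-\eta$,

$$Y\le\frac{\Gamma\big(\sqrt2+2\sqrt{\log(1/\eta)}\big)}{\sqrt T}\le\Gamma\sqrt{\frac{6\log(e/\eta)}T}\le\frac1{4s^2}.$$

On this event, sum part (i) over the chunks and use $b\le\widehat M_{\mathcal P}$. For all $\|a\|\le2s$,

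$$e^{-\|a\|^2/(4s)}M(a)\le\mathbb E\widehat M_{\mathcal P}(a)\le\Big(1+\frac{\|a\|^2}{4s^2}\Big)\widehat M_{\mathcal P}(a).$$

This implies (11), and Lemma 8 completes the proof. □

## D Lower-Bound Analysis

Write $L=\log K$.

### D.1 Proofs of Theorem 4 and Corollary 5

*Proof of Theorem 4.* (i) Put $b=d=K\lceil\rho\rceil$ and $k_i=u_i-\mathbf 1/b$, where the $u_i$ are the standard basis vectors. This block is normalized. Every partition into at most $K$ parts has a part $\mathcal C$ with $|\mathcal C|\ge\lceil\rho\rceil\ge2$.

Choose $i\in\mathcal C$, and put $z=u_i-\mathbf 1_{\mathcal C}/|\mathcal C|$ and $a=\rho z/\|z\|$. The vector $z$ is orthogonal to the indicator of every part, and hence to every centroid. Thus $\widehat M_{\mathcal P}(a)=b$. On the other hand,

$$a\cdot k_i=\rho\sqrt{1-1/|\mathcal C|}\ge\rho-1.$$

Therefore $e_{\mathcal P}(a)\ge\rho-1-\log b$.

(ii) We use the Boolean cube, following the covariance lower bound of Boedihardjo et al. (2021). Put $d=\lceil4L\rceil$, and let the keys be all points of $\{\pm d^{-1/2}\}^d$. Then

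$$M(a)/b=\prod_{l=1}^d\cosh(a_l/\sqrt d)\le e^{\|a\|^2/(2d)}.$$

Fix a partition and write $\pi_j=n_j/b$. Evaluating $\pi_je^{a\cdot c_j}\le M(a)/b$ at $a=dc_j$ gives $\|c_j\|^2\le(2/d)\log(1/\pi_j)$.

Now take $a$ uniform on $\{\pm\rho/\sqrt d\}^d$, and put $x=\rho/d\le1/2$. Every such query has norm $\rho$ and satisfies $M(a)/b=(\cosh x)^d$. Meanwhile, by concavity in the last step,

$$\mathbb E\,\widehat M_{\mathcal P}(a)/b\le\sum_j\pi_je^{\rho^2\|c_j\|^2/(2d)}\le\sum_j\pi_j^{1-x^2}\le K^{x^2}.$$

We have $\log\cosh x\ge x^2/2-x^4/12\ge\frac{23}{48}x^2$. Put $t=L/d$, which lies in $[0.18,0.25]$ because $L\ge\log2$. Some query therefore satisfies

$$e_{\mathcal P}(a)\ge x^2\Big(\frac{23}{48}d-L\Big)=\frac{\rho^2}L\Big(\frac{23}{48}t-t^2\Big)\ge\frac{\rho^2}{20L}.$$

The last inequality holds at both endpoints of the interval for $t$, and hence throughout it by concavity. □

*Proof of Corollary 5.* For large $K$, Theorem 1 gives $\mathcal E_K(\rho)\le H_{\ell_K}(\rho)$, where $\ell_K=L-O(\log L)$. For bounded $K$, a single part gives $\mathcal E_K(\rho)\le\min\{\rho,\rho^2/2\}$. These prove the upper bounds in the first two assertions.

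Theorem 4(i) gives the lower bound in the second assertion. It also gives $\mathcal E_K(\rho)\ge\rho/4$ for $\rho\ge\max\{2L,20\}$. Theorem 4(ii) covers $\rho\le2L$. For $2L\le\rho<20$, monotonicity gives $\mathcal E_K(\rho)\ge\mathcal E_K(2L)\ge L/5\ge\rho/150$.

Finally, for large $K$,

$$\frac{L-\log\lceil2L\rceil-1}{4L^2}\le\frac{\mathcal E_K(2L)}{4L^2}\le\kappa_K\le\frac1{4\ell_K}.\qquad\square$$

### D.2 Proof of Theorem 6

We hide information in nearly orthogonal keys, as Liberty et al. (2026) do for attention outputs. Put $n=\sigma+1$.

There are unit vectors $u_{t,v}\in\mathbb R^d$, indexed by $(t,v)\in[n]\times[N]$, whose pairwise inner products have absolute value at most $1/\rho$. Indeed, choose them independently from $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality, each pair fails with probability at most $2e^{-d/(2\rho^2)}\le2(nN)^{-2}$, and there are fewer than $(nN)^2/2$ pairs.

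Draw independent uniform permutations $\pi_1,\dots,\pi_n$ of $[N]$, and place the two keys $\pm u_{t,v}$ in block $\pi_t(v)$. Each block is normalized and has $b=2n$ keys. For the query $\rho u_{t,v}$, block $\pi_t(v)$ has mass at least $e^\rho$, while every other block has mass at most $eb$.

Call $(t,v)$ a *hit* if the scheme selects block $\pi_t(v)$ on this query. If it is not a hit, then $J_G(S)\le m\,eb\,e^{-\rho}J^\star$, which is the required inequality.

Fix the randomness of the scheme and one code word. Together they determine a list $S(t,v)$ of $m$ blocks for each query. Let $I$ be a set of $nN/2$ pairs, of which $i_t$ have first coordinate $t$. Since $N(N-1)\cdots(N-i+1)\ge(N/e)^i$ for $0\le i\le N$,

$$\Pr\big[\pi_t(v)\in S(t,v)\text{ for all }(t,v)\in I\big]\le\prod_t\Big(\frac{em}N\Big)^{i_t}=\Big(\frac e{64}\Big)^{nN/2}\le4^{-nN}.$$

There are at most $2^{nN}$ choices of $I$ and $2^{N\sigma}$ code words. The probability that at least half of the pairs are hits is therefore at most $2^{N\sigma-nN}=2^{-N}$.

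The expected fraction of hits is thus at most $1/2+2^{-N}<2/3$. This remains true after averaging over the randomness of the scheme. Hence, for some fixed permutations and some pair $(t,v)$, the scheme fails to hit with probability at least $1/3$. □
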